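# Extragradient Methods for Quasimonotone Variational Inequalities on Bounded Sets without a Minty Solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a real Hilbert space of dimension at least two, consider the variational inequality problem for an $L$-Lipschitzian, quasimonotone operator on a closed convex set of finite diameter $D$. We study the classical extragradient methods without the usual assumption that the dual (Minty) problem is solvable. For a convergent sequence of step sizes $\ell_n\in(0,1/L]$, Korpelevich's method drives the residual to zero along a subsequence, on all such problems, if and only if $\ell_n\to0$ and $\sum\ell_n^2=\infty$. In particular, every constant step size fails on some planar problem. In the plane, with step size $\mu/L\le 1/L$, the worst-case smallest residual in $N\ge\mu^{-2}$ iterations has exact order $LD(\mu^3+\mu^{-1}N^{-1/2})$. The best constant step size therefore gives the rate $N^{-3/8}$ in the plane. In arbitrary dimension we prove the upper bound $O(N^{-1/3})$. The subgradient extragradient method with Armijo tolerance $\mu(n+1)^{-\alpha}$ succeeds on all such problems, in the same sense, exactly when $0<\alpha\le1/2$.

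**Keywords:** extragradient method; subgradient extragradient method; quasimonotone variational inequality; Minty solution; curve of constant width

---

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $A:H\to H$ be $L$-Lipschitzian. The variational inequality problem (VIP) asks for $x^*\in C$ with
$$\langle Ax^*,v-x^*\rangle\ge0\quad\forall v\in C.\tag{1}$$
Its solution set is denoted by $\mathrm{VI}(C,A)$. A *Minty solution* is a point $z\in C$ with
$$\langle Av,v-z\rangle\ge0\quad\forall v\in C.\tag{2}$$
Every Minty solution solves (1), and the converse holds when $A$ is pseudomonotone.

In 1976, Korpelevich [1] introduced the extragradient method
$$\begin{cases}y_n=P_C(x_n-\ell_nAx_n),\\ x_{n+1}=P_C(x_n-\ell_nAy_n),\end{cases}\tag{3}$$
with a constant step size in $(0,1/L)$. In 2011, Censor et al. [2] obtained the subgradient extragradient method by taking the second projection onto
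$$C_n=\{u\in H:\langle x_n-\ell_nAx_n-y_n,u-y_n\rangle\le0\}.\tag{4}$$
Thong and Hieu [3] combined it with inertia and an Armijo-type linesearch. Ceng et al. [4] then treated pseudomonotone operators together with fixed-point constraints.

In the basic estimate of [4] (Lemma 9 there), pseudomonotonicity serves only to make a solution of (1) satisfy (2). Yet the illustrating operator of [4],
$$Ax=\frac1{1+|\sin x|}-\frac1{1+|x|},$$
is not pseudomonotone: $A0=0$, while $\langle Ay,y\rangle<0$ for $y<0$. Being nonnegative, it is quasimonotone. This suggests asking how the same methods behave on the whole quasimonotone class.

For a quasimonotone operator on a bounded set, (1) is solvable [5], but (2) need not be [6]. The convergence theorems of Ye and He [7] and Liu and Yang [8] therefore assume that (2) has a solution. Assumptions of the same type underlie the $O(N^{-1/2})$ residual bound of Dang and Lan [9] and the polynomial-time algorithm of Anagnostides et al. [10]. To our knowledge, it has not been decided whether (3) needs this assumption.

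We answer this question. The assumption can be dropped if the step sizes vanish and are *not* square summable. It cannot be dropped if they converge to a positive limit, however small (Theorem 1). In the plane, we determine the worst-case accuracy of a constant step size up to absolute factors (Theorem 2). We also show that the linesearch of [3,4] can fail, and that a slowly vanishing tolerance repairs it (Theorem 3). The positive results concern residuals. We do not claim convergence of the whole sequence of iterates.

Without a Minty solution, there is no reference point for a Fejér estimate. We instead compare the sequence with itself, moving two markers backwards along it and letting quasimonotonicity decide which one moves. The counterexamples are vector fields tangent to curves of constant width.

Section 2 recalls the one-step estimates. Section 3 contains the comparison lemma, the counterexample and the three theorems. Section 4 applies these tools to the mildly inertial method of [4] and to the proximal point method.

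## 2. Preliminaries

The operator $A$ is called

(i) pseudomonotone on $C$ if $\langle Au,v-u\rangle\ge0\Rightarrow\langle Av,v-u\rangle\ge0$ for all $u,v\in C$;

(ii) quasimonotone on $C$ if $\langle Au,v-u\rangle>0\Rightarrow\langle Av,v-u\rangle\ge0$ for all $u,v\in C$.

We use (ii) in the equivalent form
$$\min\{\langle Au,v-u\rangle,\ \langle Av,u-v\rangle\}\le0\quad\forall u,v\in C.\tag{5}$$

Let $N_C(y)$ be the normal cone to $C$ at $y\in C$. The *residual* of $y$ is
$$\operatorname{Res}(y)=\operatorname{dist}\big(0,\,Ay+N_C(y)\big).$$
It vanishes exactly on $\mathrm{VI}(C,A)$. If $C$ has diameter $D$, then $\langle Ay,v-y\rangle\ge-D\operatorname{Res}(y)$ for all $v\in C$.

We say that a method *succeeds* if $\liminf_{n\to\infty}\operatorname{Res}(y_n)=0$. For bounded $C$ in finite dimension, this implies that some cluster point of $\{y_n\}$ solves (1).

The next two lemmas are standard; see [1,2,4].

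**Lemma 1.** *Let $x\in H$, $\ell>0$, $y=P_C(x-\ell Ax)$ and $r=\|x-y\|$. Suppose that $\ell\|Ax-Ay\|\le\mu r$ with $\mu\in(0,1]$. Let $C'$ be either $C$ or $\{u:\langle x-\ell Ax-y,u-y\rangle\le0\}$, and put $x^+=P_{C'}(x-\ell Ay)$. Then, for all $z\in C$,*

*(i) $\|x^+-y\|\le\mu r$ and $\operatorname{Res}(y)\le2r/\ell$;*

*(ii) $\|x-z\|^2-\|x^+-z\|^2\ge\|x-x^+\|^2-2\ell\langle Ay,z-x^+\rangle$;*

*(iii) $\|x-z\|^2-\|x^+-z\|^2\ge(1-\mu^2)r^2-2\ell\langle Ay,z-y\rangle$.*

**Proof.** In both cases $y=P_{C'}(x-\ell Ax)$, so the first bound follows from nonexpansivity of $P_{C'}$. The second holds because $(x-y)/\ell-Ax+Ay\in Ay+N_C(y)$. Since $C\subset C'$, we have $\langle x-\ell Ay-x^+,z-x^+\rangle\le0$, which is (ii).

Put $e=\|x^+-y\|$. As $\langle x-\ell Ax-y,x^+-y\rangle\le0$,
$$\begin{aligned}\|x-x^+\|^2+2\ell\langle Ay,x^+-y\rangle&=r^2+e^2-2\langle x-\ell Ay-y,x^+-y\rangle\\&\ge r^2+e^2-2\mu re\ \ge\ (1-\mu^2)r^2.\end{aligned}$$
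Together with (ii), this gives (iii). □

**Lemma 2.** *Let $x\in H$, $\gamma>0$ and $l,\mu\in(0,1)$. There is a largest $\ell\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y=P_C(x-\ell Ax)$ satisfies $\ell\|Ax-Ay\|\le\mu\|x-y\|$, and $\ell\ge\min\{\gamma,l\mu/L\}$.*

**Proof.** Every $\ell\le\mu/L$ passes the test. □

## 3. Main Results

The following assumptions are in force throughout this section.

- $\dim H\ge2$.
- $C\subset H$ is closed and convex, with diameter $D\in(0,\infty)$.
- $A$ is $L$-Lipschitzian on $H$ and quasimonotone on $C$.

**Algorithm 1: Korpelevich's method**

> **Initial Step:** Choose $x_0\in C$ and $\{\ell_n\}\subset(0,1/L]$. Put $\mu_n=\ell_nL$.
>
> **Iteration Steps:** Compute $y_n$ and $x_{n+1}$ by (3).

We always write $r_n=\|x_n-y_n\|$ and $d_n=\|x_{n+1}-x_n\|$. By Lemma 1(i), $|d_n-r_n|\le\mu_nr_n$.

The first lemma replaces Fejér monotonicity.

**Lemma 3.** *Let $\{x_0,\dots,x_N\}\subset H$ have diameter at most $\Delta$. For $0\le j<N$, let $w_j\in C$ and $g_j\ge0$ satisfy*
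$$z\in C,\ \ \langle Aw_j,z-w_j\rangle\le0\quad\Longrightarrow\quad\|x_j-z\|^2-\|x_{j+1}-z\|^2\ge g_j.\tag{6}$$
*Put $e_j=\|w_j-x_{j+1}\|$. Suppose that $S\subset\{0,\dots,N-1\}$ and $\bar e\ge0$ satisfy $e_k\le\bar e$ for $k\notin S$, and $2\bar ed_j\le g_j$ for all $j$. Then*
$$\sum_{j=0}^{N-1}(g_j-2\bar ed_j)\le\Delta^2+4\Delta\sum_{k\in S}e_k.$$

**Proof.** Place two markers at position $N$. Suppose that they are at positions $j+1$ and $k+1$, where $j,k\ge0$. We say that $j$ *may move against* $k$ if $\langle Aw_j,w_k-w_j\rangle\le0$. Such a move takes the marker at $j+1$ to $j$. By (5), at least one marker may move. Make one permitted move at a time, and stop when a marker reaches $0$.

Let $\Phi$ be the squared distance between the two marked points $x_i$. Initially $\Phi=0$, and at the end $\Phi\le\Delta^2$. By (6) with $z=w_k$, a move of $j$ against $k$ changes $\Phi$ by
$$\begin{aligned}&\|x_j-x_{k+1}\|^2-\|x_{j+1}-x_{k+1}\|^2\\&\quad=\|x_j-w_k\|^2-\|x_{j+1}-w_k\|^2+2\langle x_j-x_{j+1},w_k-x_{k+1}\rangle\\&\quad\ge g_j+2\langle x_j-x_{j+1},w_k-x_{k+1}\rangle.\end{aligned}\tag{7}$$

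Call a maximal string of consecutive moves by one marker a *stretch*. All moves of a stretch are against the same index $k$. Each $k$ has at most two stretches against it, one for each marker.

If $k\notin S$, the last term of (7) is at least $-2\bar ed_j$. If $k\in S$, these terms telescope over the stretch, and their sum is at least $-2\Delta e_k$. Hence
$$\Delta^2\ge\sum_{\text{moves }j}(g_j-2\bar ed_j)-4\Delta\sum_{k\in S}e_k.$$
The terms of the first sum are nonnegative, and the marker that reaches $0$ makes every move $j=N-1,\dots,0$. □

**Lemma 4.** *In Algorithm 1, suppose that $\mu_j\le1/10$, and put $g_j=r_j^2/2$. Then (6) holds with $w_j=y_j$. It also holds with some $w_j\in C$ for which $e_j\le8\mu_j^3D$.*

**Proof.** The first claim follows from Lemma 1(iii). If $r_j<8\mu_j^2D$, the same choice gives $e_j\le\mu_jr_j\le8\mu_j^3D$.

Otherwise take $w_j=x_{j+1}$, so that $e_j=0$. We have $\ell_j\|Ay_j-Ax_{j+1}\|\le\mu_j^2r_j$. If $z\in C$ and $\langle Ax_{j+1},z-x_{j+1}\rangle\le0$, then Lemma 1(ii) gives
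$$\|x_j-z\|^2-\|x_{j+1}-z\|^2\ge d_j^2-2\mu_j^2r_jD\ge(0.81-0.25)r_j^2\ge g_j.\qquad\square$$

The next lemma provides the counterexample. Its field is tangent to the outer parallel curves of a convex body with many slight corners. Extragradient steps normally drift inwards. Where the speed increases, however, $y_n$ falls short of $x_{n+1}$. A corner between these two points is not seen by the step, and this can push the iterate outwards.

**Lemma 5.** *There is an absolute constant $c_1>0$ with the following property. For each $\mu\in(0,1]$, there exist $V:\mathbf R^2\to\mathbf R^2$, a compact set $Q$ with nonempty interior, and $\eta>0$ such that:*

*(i) $-V$ is quasimonotone on $\mathbf R^2$, $V$ is $(\mu/2)$-Lipschitzian, $\|V\|\le\mu/4$, and $V(x)=0$ for $\|x\|\ge3/2$;*

*(ii) with $Ex:=x+V(x+V(x))$, every sequence satisfying $z_0\in Q$ and $\|z_{n+1}-Ez_n\|\le\eta$ has $\|V(z_n)\|\ge c_1\mu^4$ for all $n$.*

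**Proof.** Let $c>0$ be a sufficiently small absolute constant. The constants in $O(\cdot)$ below are independent of $c$ and $\mu$. Put
$$\delta=c\mu,\quad\kappa=c^2\delta,\quad\beta=c^3\delta^2,\quad a=\beta\kappa,\quad\tau=c\delta a,\quad\rho_0=a/\delta,\quad p=1+\delta/4.$$
We shall use the identities $\beta=c\delta\kappa$, $\kappa a=c\tau$ and $\rho_0\beta=c^3\delta a$.

**Step 1. A body of constant width.** Let $m=\lceil1/(2\beta)\rceil$, and define $\beta'>0$ by
$$\rho_0\beta+(\tfrac12+\rho_0)\beta'=(1+p)a.\tag{8}$$
Since $\beta'=O(a)$, the intervals
$$I_i=[i(\beta+\beta'),\,i(\beta+\beta')+\beta],\qquad0\le i<m,$$
lie in $[0,\pi/3)$. Set $R=0$ on these intervals and $R=1/2$ elsewhere in $[0,\pi/3)$. Extend $R$ by $R(\theta+\pi/3)=1-R(\theta)$.

Then $R$ has period $2\pi/3$, and $R(\theta+\pi)=1-R(\theta)$. We call the intervals $I_i$ and their translates by multiples of $2\pi/3$ *corners*. Outside the corners, $1/2\le R\le1$.

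Write $\mathbf n(\theta)=(\cos\theta,\sin\theta)$ and $\mathbf t(\theta)=(-\sin\theta,\cos\theta)$, and put
$$b(\theta)=\int_0^\theta R(\varphi)\mathbf t(\varphi)\,d\varphi.$$
By threefold symmetry, $b$ is $2\pi$-periodic. The function $b(\theta+\pi)-b(\theta)+\mathbf n(\theta)$ has derivative zero and changes sign under $\theta\mapsto\theta+\pi$. Thus
$$b(\theta+\pi)=b(\theta)-\mathbf n(\theta).\tag{9}$$
For $|\theta'-\theta|\le\pi$,
$$\langle b(\theta')-b(\theta),\mathbf n(\theta)\rangle=\int_\theta^{\theta'}R(\varphi)\sin(\theta-\varphi)\,d\varphi\le0,\tag{10}$$
with equality only if $b(\theta')=b(\theta)$. Hence $K=\operatorname{conv}b(\mathbf R)$ has constant width $1$, contains $0$, and has the unique support point $b(\theta)$ in direction $\mathbf n(\theta)$.

Every $x\notin K$ is therefore uniquely of the form $x=b(\theta)+\rho\,\mathbf n(\theta)$, with $\rho>0$ and $\theta$ taken modulo $2\pi$. These coordinates are piecewise smooth, and
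$$dx=(R+\rho)\,\mathbf t\,d\theta+\mathbf n\,d\rho.\tag{11}$$

If $x'$ has coordinates $(\theta',\rho')$ with $\theta\le\theta'\le\theta+\pi$, then
$$\langle\mathbf t(\theta),x'-x\rangle=\int_\theta^{\theta'}R(\varphi)\cos(\varphi-\theta)\,d\varphi+\rho'\sin(\theta'-\theta)\ge0.\tag{12}$$
Indeed, as a function of $\theta'$, the integral is first nondecreasing and then nonincreasing, and by (9) it vanishes at both endpoints.

Finally, put
$$\sigma=\int_0^\theta(R+\rho_0)\,d\varphi,\qquad u=\rho-\rho_0,\qquad q=\sigma+u.$$
Along an orbit we follow continuous branches of $\theta$, $\sigma$ and $q$. When $\theta$ increases by $2\pi/3$, $\sigma$ increases by $\Lambda=(1+2\rho_0)\pi/3$. In the coordinate $\sigma$, each corner has length $\rho_0\beta$. By (8), the midpoints of $I_0,\dots,I_{m-1}$ are spaced $(1+p)a$ apart.

**Step 2. The field.** Let $k$ be the least integer with $p^{-k}\le\kappa$. Define a periodic sequence $\{a_j\}$ whose period $a_0,\dots,a_{P-1}$ is
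$$\underbrace{a,\,pa,\,a,\,\dots,\,pa,\,a}_{j=0,\dots,2m},\quad ap^{-1},\dots,ap^{-k},\quad\underbrace{a_*,\dots,a_*}_{M},\quad ap^{-k},\dots,ap^{-1}.$$
We choose $M$ and $a_*$ so that the period sums to $\Lambda$. The other terms sum to $O(a/\beta+a/\delta)=O(c)$, and so leave a length $\Lambda'\in[1,2]$. Take $M=\lceil\Lambda'p^k/a\rceil$ and $a_*=\Lambda'/M$. Then $ap^{-k-1}\le a_*\le ap^{-k}$, and
$$p^{-1}\le\frac{a_{j+1}}{a_j}\le p,\qquad a_j\ge\frac{\kappa a}2,\qquad\sum_{j=2m}^{P-1}a_j^2=O\Big(\frac{a^2}\delta+\kappa a\Big)=O(c\tau).\tag{13}$$

Define
$$\lambda_j=\frac{a_{j+1}-a_j}{1-\delta},\qquad q_{j+1}=q_j+a_j+\lambda_j,$$
with $q_1$ equal to the $\sigma$-coordinate of the midpoint of $I_0$. The $\lambda_j$ telescope. Hence $q_{j+P}=q_j+\Lambda$, and $q_{2i+1}$ is the midpoint of $I_i$. Also $\lambda_j=O(\delta a_j)$, and $\lambda_{2i}\ge\delta a/4$ for $0\le i<m$.

Define $s:\mathbf R\to(0,2a]$ by
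$$s(q)=a_j-\delta(q-q_j)\qquad\text{for }|q-q_j|\le a_j/4,\tag{14}$$
and by affine interpolation between these intervals. This function is $\Lambda$-periodic and $O(\delta)$-Lipschitzian. Put $V=0$ on $K$, and outside $K$ put
$$V=\chi(u)\,s(q)\,\mathbf t(\theta),\qquad\chi(u)=\min\{1,\max\{0,\,2-4|u|/\rho_0\}\}.$$

Any two points outside $K$ can be ordered so that (12) applies. Hence $-V$ satisfies (5). On the support of $V$ we have $\rho\ge\rho_0/2$, so (11) gives $\|\nabla\theta\|\le2/\rho_0$, $\|\nabla\sigma\|\le2$ and $\|\nabla u\|=1$ almost everywhere. The Lipschitz constant of $V$ is thus $O(\delta+a/\rho_0)=O(c\mu)$. Assertion (i) follows for small $c$.

**Step 3. The coordinate $q$ follows the sequence $\{q_j\}$.** Suppose that
$$|u(x)|\le2\tau,\qquad|\xi|\le\kappa a_j,\quad\text{where }\xi=q(x)-q_j.\tag{15}$$
Put $y=x+V(x)$ and $x^+=Ex$. Both points lie in the disc $B$ of radius $2a_j$ about $x$. On $B$ we have $|u|\le3a$, and hence $\chi=1$.

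Let $\omega$ be the oscillation of $\theta$ on $B$. The values of $\sigma$ on $B$ fill an interval of length at most $8a_j$, within distance $O(a)$ of $q_j$. Outside the corners, $d\theta/d\sigma\le2$. So $\omega=O(a_j)$ if this interval meets no corner. Otherwise it meets $O(1)$ corners, so $\omega=O(\beta)$, and the Lipschitz bound for $s$ gives $a_j=a+O(\delta a)$. In both cases $a\omega=O(\beta a_j)$.

Each of the segments $[x,y]$ and $[x,x^+]$ has direction $\mathbf t(\theta_*)$, where $\theta_*$ is a value of $\theta$ on $B$. If $\zeta$ denotes arclength on the segment, (11) gives
$$du=\sin(\theta-\theta_*)\,d\zeta,\qquad d\sigma=\cos(\theta-\theta_*)\,d\zeta-u\,d\theta,\qquad d\theta>0.\tag{16}$$
Thus, along either segment, $u$ changes by $O(\beta a_j)$, and $q$ increases by the length of the segment plus $O(\beta a_j)$. In particular,
$$q(y)=q_{j+1}-\lambda_j+(1-\delta)\xi+O(\beta a_j).\tag{17}$$
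So (14) applies at $q(y)$ with index $j+1$. Since $a_{j+1}+\delta\lambda_j=a_j+\lambda_j$, we obtain
$$q(x^+)-q_{j+1}=(1-\delta+\delta^2)\xi+O(\beta a_j).$$
As $\beta=c\delta\kappa$, it follows that
$$|q(x^+)-q_{j+1}|\le(1-\delta/2)\kappa a_j<\kappa a_{j+1}.\tag{18}$$

**Step 4. The drift away from the corners is small.** Assume (15) with $2m\le j<P$. On both segments, $\sigma$ lies in $[q_{2m}-O(\delta a),\,q_P+O(\delta a)]$. This interval meets no corner. Hence $\theta-\theta_*=O(a_j)$ in (16), and
$$u(x^+)=u(x)+O(a_j^2).\tag{19}$$

**Step 5. Each corner contracts $u$.** Let $j=2i+1<2m$, write $I_i=[\theta_1,\theta_2]$, and put $v=b(\theta_1)=b(\theta_2)$. Suppose that $x_-$ and $x=Ex_-$ satisfy (15) with indices $j-1$ and $j$, respectively. Put $y_-=x_-+V(x_-)$, $y=x+V(x)$ and $x_+=Ex$. By (17),
$$\sigma(y_-)=q_j-\lambda_{j-1}+O(c\delta a)<q_j-\tfrac12\rho_0\beta.$$
Moreover, $\sigma(x_-)=q_{j-1}+O(\delta a)$, while $\sigma(y)$ and $\sigma(x_+)$ equal $q_{j+1}+O(\delta a)$. So $x_-,y_-$ lie before this corner and $y,x_+$ lie after it, with no other corner in between. Consequently,
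$$\theta(x_-),\,\theta(y_-)=\theta_1+O(a),\qquad\theta(y),\,\theta(x_+)=\theta_2+O(a).$$

By (10), $\langle x_--v,\mathbf n(\theta_1)\rangle=\rho(x_-)+O(a^2)$. The vector $x-x_-=V(y_-)$ has component $O(a^2)$ along $\mathbf n(\theta_1)$. Arguing in the same way with $x_+$ and $\theta_2$, we get
$$\rho(x_-)=\langle x-v,\mathbf n(\theta_1)\rangle+O(a^2),\qquad\rho(x_+)=\langle x-v,\mathbf n(\theta_2)\rangle+O(a^2).$$
With $\bar\theta=(\theta_1+\theta_2)/2$, subtraction gives
$$u(x_+)-u(x_-)=2\sin(\beta/2)\,\langle x-v,\mathbf t(\bar\theta)\rangle+O(a^2).$$
Since $\theta(x)-\bar\theta=O(\beta)$,
$$\begin{aligned}\langle x-v,\mathbf t(\bar\theta)\rangle&=\int_{\bar\theta}^{\theta(x)}(R(\varphi)+\rho(x))\cos(\varphi-\bar\theta)\,d\varphi\\&=\sigma(x)-q_j+O(\beta a)=-u(x_-)+O(\kappa a).\end{aligned}$$
Using $a^2=\beta\kappa a=c\beta\tau$, we conclude that
$$u(x_+)=\big(1-2\sin(\beta/2)\big)u(x_-)+O(c\beta\tau).\tag{20}$$

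**Step 6. The trapping set.** Let
$$Q=\{x\notin K:\ |u(x)|\le\tau,\ \operatorname{dist}(q(x),q_0+\Lambda\mathbf Z)\le\kappa a\}.$$
Follow an orbit from $Q$ for $P$ steps. By periodicity, we may assume that it starts near $q_0$.

The errors in (20) total $O(mc\beta\tau)=O(c\tau)$. By (13), those in (19) also total $O(c\tau)$. At the middle point of a pair of steps in Step 5, $u$ differs from its preceding value by $O(\beta a)=O(c\tau)$. Together with (18), this shows by induction that (15) holds throughout.

Since $(1-2\sin(\beta/2))^m\le2/3$, the final point satisfies
$$|u|\le\tfrac23\tau+O(c\tau)<\tau,\qquad|q-q_P|<\kappa a.$$
Thus $E^P(Q)\subset\operatorname{int}Q$. By (13)–(15), $\|V\|\ge\kappa a/4$ on $E^j(Q)$ for $0\le j\le P$.

The set $Q$ is compact and $E$ is Lipschitzian. Hence, for small $\eta$, every sequence as in (ii) returns to $Q$ every $P$ steps and satisfies $\|V(z_n)\|\ge\kappa a/8=c^{11}\mu^4/8$. □

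**Remark 1.** Let $V$ satisfy Lemma 5(i) with $\mu=\ell L$. Take $A=-V/\ell$, and let $C$ be the closed disc of radius $2$ about $0$. Then $A$ is $(L/2)$-Lipschitzian and $\|A\|\le L/4$. If $\|x_n\|\le3/2$ and $\ell_n\le1/L$, the projections in (3) are inactive, the set (4) is the whole space, and
$$\operatorname{Res}(y_n)=\|Ay_n\|\ge\tfrac12\|Ax_n\|.$$
If also $\ell_n=\ell$, then $x_{n+1}=Ex_n$. To place this example in $H$, identify $\mathbf R^2$ with a plane in $H$ and compose $A$ with the orthogonal projection onto that plane.

**Theorem 1.** *Fix $L>0$ and a convergent sequence $\{\ell_n\}\subset(0,1/L]$. Algorithm 1 succeeds for all $C$, $A$ and $x_0$ satisfying the standing assumptions if and only if*
$$\ell_n\to0\qquad\text{and}\qquad\sum_{n=0}^\infty\ell_n^2=\infty.\tag{21}$$
*Under (21), one has the stronger conclusion*
$$\lim_{N\to\infty}\frac{\sum_{n<N}\ell_n^2\operatorname{Res}(y_n)^2}{\sum_{n<N}\ell_n^2}=0.\tag{22}$$
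*If (21) fails, there is a problem on a planar disc for which the method fails from a nonempty open set of starting points in that disc.*

**Proof. Step 1.** Assume (21), and choose $n_0$ with $\mu_n\le1/10$ for $n\ge n_0$. Apply Lemma 3 to $x_{n_0},\dots,x_N$. Use the second choice of $w_j$ in Lemma 4, let $S$ contain all indices, and take $\bar e=0$. With Lemma 1(i), this gives
$$\sum_{n=n_0}^{N-1}\ell_n^2\operatorname{Res}(y_n)^2\le4\sum_{n=n_0}^{N-1}r_n^2\le8D^2\Big(1+32L^3\sum_{n=n_0}^{N-1}\ell_n^3\Big).$$
By (21), the right-hand side is $o(\sum_{n<N}\ell_n^2)$. This proves (22), and hence success.

**Step 2.** Suppose that $\sum\ell_n^2<\infty$. Let $J$ be the rotation of $\mathbf R^2$ through $\pi/2$. Take $A=LJ$, let $C$ be the unit disc, and let $0<\|x_0\|<1/2$. The projections are inactive, and
$$\|x_{n+1}\|^2=(1-\mu_n^2+\mu_n^4)\|x_n\|^2.$$
The infinite product is positive. Thus $\operatorname{Res}(y_n)=L\|y_n\|\ge L\|x_n\|$ stays bounded away from zero.

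**Step 3.** Suppose that $\ell_n\to\ell>0$. Use Lemma 5 and Remark 1 with $\mu=\ell L$, and put
$$E_nx=x-\ell_nA(x-\ell_nAx).$$
Then $E_n\to E$ uniformly. Choose $n_0\ge1$ such that $\sup\|E_n-E\|\le\eta$ for $n\ge n_0$.

The map $E_n-I$ is $(3/4)$-Lipschitzian, so $E_n$ is a homeomorphism of $\mathbf R^2$. Hence
$$U=(E_{n_0-1}\cdots E_0)^{-1}(\operatorname{int}Q)$$
is nonempty and open. Let $x_0\in U$ and $x_{n+1}=E_nx_n$. By Lemma 5(ii), $\|Ax_n\|\ge c_1\mu^4/\ell$ for $n\ge n_0$.

A zero of $A$ is fixed by every $E_n$, so no $x_n$ is such a zero. In particular, $\|x_n\|<3/2$ for all $n$. By Remark 1, $\{x_n\}$ is the sequence of Algorithm 1, and $\liminf\operatorname{Res}(y_n)>0$. □

We next measure the accuracy of a constant step size $\ell_n\equiv\mu/L$. Define
$$W(\mu,N)=\sup\ \frac1{LD}\min_{0\le n<N}\operatorname{Res}(y_n),$$
where the supremum is over all admissible $C$, $A$ and $x_0$ in $H$.

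**Theorem 2.** *There are absolute constants $c_2,c_3>0$ such that, for all $\mu\in(0,1]$ and $N\ge1$,*
$$c_2\Big(\mu^3+\min\Big\{1,\frac1{\mu\sqrt N}\Big\}\Big)\le W(\mu,N)\le c_3\Big(\mu^2+\frac1{\mu\sqrt N}\Big).$$
*If $\dim H=2$, the upper bound holds with $\mu^3$ in place of $\mu^2$. Consequently, $\inf_\mu W(\mu,N)$ has exact order $N^{-3/8}$ in the plane, and it is $O(N^{-1/3})$ in every dimension.*

**Proof. Step 1.** We prove the lower bound. Lemma 5 and Remark 1 give a problem with $D=4$ and $\operatorname{Res}(y_n)\ge c_1L\mu^3/2$ for all $n$.

For the other term, put $h=\min\{\mu,N^{-1/2}\}/12$. Let $\psi$ be the piecewise affine function equal to $1$ on $[3/4,5/4]$ and to $0$ outside $(1/2,3/2)$. The field
$$V(x)=h\,\psi(\|x\|)\,Jx/\|x\|,\qquad V(0)=0,$$
satisfies Lemma 5(i); condition (5) holds because $\langle Jx,x'\rangle$ is antisymmetric. Use Remark 1 and start with $\|x_0\|=1$.

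Since $|\langle x_n,V(y_n)\rangle|=|\langle x_n-y_n,V(y_n)\rangle|\le h^2$, each step changes $\|x_n\|^2$ by at most $3h^2$. Hence $\|V(x_n)\|=h$ and $\operatorname{Res}(y_n)\ge Lh/(2\mu)$ for $n<N$.

**Step 2.** We prove the general upper bound. By Lemma 1(i), $\operatorname{Res}(y_n)\le2Lr_n/\mu$, and $r_n\le D$. So both upper bounds are trivial for $\mu>1/100$. Assume from now on that $\mu\le1/100$.

Suppose that $r_j\ge71\mu^3D$ for all $j<N$. Use Lemmas 3 and 4 with $S=\emptyset$ and $\bar e=8\mu^3D$. Since $d_j\le1.1r_j$, we have $2\bar ed_j\le r_j^2/4$. Therefore $\sum_{j<N}r_j^2\le4D^2$. In all cases,
$$\min_{j<N}r_j\le\max\{71\mu^3D,\ 2D/\sqrt N\},$$
which gives the bound.

**Step 3.** Let $\dim H=2$. It suffices to prove that
$$r_j\ge9000\mu^4D\ \ \forall j<N\quad\Longrightarrow\quad\sum_{j<N}r_j^2\le8D^2.\tag{23}$$
Move the markers as in Lemma 3, with $w_j=y_j$ and $g_j=r_j^2/2$. When both markers may move, choose one whose move has the larger value of $r_j$. Call a move of $j$ against $k$ *critical* if it increases $\Phi$ by less than $r_j^2/4$. We first locate the critical moves.

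By (7), the increase is at least $r_j^2/2-2.2\mu r_jr_k$. A critical move therefore has $r_j<9\mu r_k$, and so
$$r_k>r_j,\qquad r_k>1000\mu^3D.\tag{24}$$
By our rule, $k$ was not permitted to move. That is, $\langle Ay_k,y_j-y_k\rangle>0$.

Also $\langle Ay_j,x_{k+1}-y_j\rangle>0$, since otherwise (6) with $z=x_{k+1}$ would give an increase of at least $r_j^2/2$. By (5), $\langle Ax_{k+1},y_j-x_{k+1}\rangle\le0$. Consequently,
$$0<\langle Ay_k,y_j-y_k\rangle\le Le_kD+\|Ay_k\|e_k.$$
Here $e_k\le\mu r_k$ and $(\mu/L)\|Ay_k\|\ge d_k\ge r_k/2$. Thus $y_j$ is within $2\mu^2D+\mu r_k$ of the line through $y_k$ perpendicular to $Ay_k$.

This line consists of two rays from $y_k$. Assign the move to a ray nearest to $y_j$. Both $x_j$ and $x_{j+1}$ lie within
$$\varepsilon_k:=2\mu^2D+10\mu r_k$$
of that ray.

**Step 4.** We estimate the critical moves in groups. In a stretch against $k$, form a *block* consisting of all moves from the first critical move to the last critical move assigned to the same ray. Any later critical moves belong to the other ray, and we enclose them in a second block in the same way. Each $k$ then has at most four blocks against it.

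Suppose that a block takes the marked point from $X$ to $Y$. By (6),
$$G:=\|Y-y_k\|^2-\|X-y_k\|^2\ge\tfrac12\sum_{j\in\text{block}}r_j^2.$$
The points $X$ and $Y$ lie within $\varepsilon_k$ of one ray from $y_k$. Hence
$$\|Y-X\|\le\|Y-y_k\|-\|X-y_k\|+4\varepsilon_k\le\sqrt G+4\varepsilon_k.$$
Summing the identity in (7), we see that the block increases $\Phi$ by at least
$$G-2e_k\big(\sqrt G+4\varepsilon_k\big)\ge\tfrac12G-2e_k^2-8e_k\varepsilon_k.$$
By (24),
$$2e_k^2+8e_k\varepsilon_k\le82\mu^2r_k^2+16\mu^3Dr_k\le r_k^2/32.$$
Every move $j$ outside the blocks increases $\Phi$ by at least $r_j^2/4$. Adding all contributions gives
$$D^2\ge\frac14\sum_{j<N}r_j^2-\frac4{32}\sum_{k<N}r_k^2,$$
which proves (23).

Finally, take $\mu=N^{-1/8}$ in the plane and $\mu=N^{-1/6}$ in general. The lower bound is at least $c_2N^{-3/8}$ for every $\mu$. □

We now turn to the linesearch method, which does not require knowledge of $L$.

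**Algorithm 2: Subgradient extragradient method with variable tolerance**

> **Initial Step:** Choose $x_0\in H$, $\gamma>0$, $l,\mu\in(0,1)$ and $\alpha\ge0$. Put $\mu_n=\mu(n+1)^{-\alpha}$.
>
> **Iteration Steps:**
>
> Step 1. Take the largest $\ell_n\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y_n=P_C(x_n-\ell_nAx_n)$ satisfies $\ell_n\|Ax_n-Ay_n\|\le\mu_n\|x_n-y_n\|$.
>
> Step 2. Put $x_{n+1}=P_{C_n}(x_n-\ell_nAy_n)$, with $C_n$ as in (4).

The case $\alpha=0$ is the linesearch used in [3,4].

**Theorem 3.** *Fix the parameters $\gamma,l,\mu,\alpha$. Algorithm 2 succeeds for all $L$, $C$, $A$ and $x_0$ satisfying the standing assumptions if and only if $0<\alpha\le1/2$.*

**Proof. Step 1.** Let $0<\alpha\le1/2$. By Lemma 1(i),$$r_{n+1}\le\|x_{n+1}-y_n\|+D\le\mu r_n+D.$$
Thus $\{x_n\}$ has diameter at most some $\Delta\in(0,\infty)$.

Suppose that $\operatorname{Res}(y_j)\ge\varepsilon>0$ for all large $j$. Lemmas 1(i) and 2 then give $r_j\ge\varepsilon'\mu_j$ for large $j$, with some $\varepsilon'>0$. For large $n$, apply Lemma 3 to the steps $n\le j<n^{3/2}$, with
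$$w_j=y_j,\qquad g_j=r_j^2/2,\qquad S=\{k:r_k\ge32\Delta\mu_k\},\qquad\bar e=32\Delta\mu_n^2.$$
Condition (6) follows from Lemma 1(iii), and $e_k\le\mu_kr_k\le\bar e$ for $k\notin S$.

We have $\bar e=O(n^{-2\alpha})$, whereas each $r_j$ in this range is at least a fixed multiple of $n^{-3\alpha/2}$. Hence $2\bar ed_j\le r_j^2/4$ for large $n$. For $k\in S$, we have $4\Delta e_k\le r_k^2/8$. Therefore
$$(\varepsilon')^2\sum_{n\le j<n^{3/2}}\mu_j^2\le\sum_{n\le j<n^{3/2}}r_j^2\le8\Delta^2.$$
The left-hand side tends to infinity, a contradiction.

**Step 2.** Let $\alpha>1/2$, and take the rotation example from the proof of Theorem 1 with $L=1$. The linesearch forces $\ell_n\le\mu_n$. Hence $\sum\ell_n^2<\infty$, and the same computation shows failure.

**Step 3.** Let $\alpha=0$. Use Lemma 5 and Remark 1 with $\ell=\gamma$ and $L=\mu/\gamma$. The first trial $\ell_n=\gamma$ is always accepted. For $x_0\in Q$, we get $x_{n+1}=Ex_n$ for all $n$, so the method fails. □

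**Remark 2.** *These results relate to earlier work as follows.*

*(i) Unlike [7–10], our positive results assume no Minty solution. They require bounded $C$, and their conclusions concern residuals.*

*(ii) With a Minty solution, Lemma 1(iii) gives the rate $O(N^{-1/2})$ for every fixed $\mu<1$; compare [9]. Theorem 2 shows that no tuning of a constant step size recovers this rate under quasimonotonicity alone. For $\dim H\ge3$, we have not determined the exact rate, which lies between $N^{-3/8}$ and $N^{-1/3}$.*

*(iii) Spurious attractors of extragradient-type methods are known for general nonmonotone problems [11]. The attractor in Lemma 5 occurs for a quasimonotone operator and depends on the step size. By Theorem 1, step sizes satisfying (21) succeed on the same operator.*

*(iv) Lemma 4 uses the familiar view of (3) as an approximate proximal step [12]. The geometry of normal lines to curves of constant width is classical [13,14].*

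## 4. Applications

We first return to the mildly inertial method. When all fixed-point mappings equal the identity, Algorithm 3 of [4] becomes
$$\begin{cases}u_n=x_n+\sigma_n(x_n-x_{n-1}),\\ z_n=\beta_nx_n+(1-\beta_n)v_n,\\ x_{n+1}=\alpha_n\nu f(x_n)+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\rho F)z_n.\end{cases}\tag{25}$$
Here $v_n$ is obtained from $u_n$ by one step of Algorithm 2 with $\alpha=0$. The mapping $f$ is a contraction, and $F$ is Lipschitzian and strongly monotone.

**Corollary 1.** *Let $H=\mathbf R^2$, and fix $\gamma,l,\mu,\nu,\rho,f,F$. There exist a closed disc $C$, a Lipschitzian quasimonotone operator $A$ with $\mathrm{VI}(C,A)\ne\emptyset$, a nonempty open set $U$ and $\varepsilon>0$ with the following property. If $x_0=x_1\in U$ and $\sigma_n,\alpha_n,\beta_n,\gamma_n\in[0,\varepsilon]$ for all $n$, then the sequence (25) satisfies*
$$\inf_n\operatorname{dist}\big(x_n,\mathrm{VI}(C,A)\big)>0.$$

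**Proof.** Take the problem from Step 3 of Theorem 3, and let $U=\operatorname{int}Q$. If $\|x_{n-1}\|,\|x_n\|\le3/2$ and $\varepsilon$ is small, then $v_n=Eu_n$ and
$$\|x_{n+1}-Ex_n\|\le M\varepsilon,$$
where $M$ depends only on the fixed data. Choose $\varepsilon$ with $M\varepsilon\le\eta$.

Lemma 5(ii) also applies to finite sequences, since they can be continued by exact iteration of $E$. By induction, $\|V(x_n)\|\ge c_1\mu^4$ and $\|x_n\|<3/2$ for all $n$.

Since $A$ vanishes on the boundary of $C$, the set $\mathrm{VI}(C,A)$ is exactly the zero set of $V$ in $C$. Lipschitz continuity of $V$ completes the proof. □

For small $\varepsilon$, the choices $\sigma_n=\alpha_n=\varepsilon/(n+1)$ and $\beta_n=\gamma_n=\varepsilon$ meet the conditions that [4] imposes on these sequences. Those conditions therefore do not ensure convergence for quasimonotone operators. Corollary 1 makes no assertion about large relaxation parameters $\beta_n,\gamma_n$.

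The implicit method behaves differently.

**Corollary 2.** *Let $A$ be quasimonotone on a closed convex set $C$ of finite diameter $D$. If $\{x_n\}\subset C$ satisfies $x_{n+1}=P_C(x_n-\ell_nAx_{n+1})$ with $\ell_n>0$, then*
$$\sum_{n=0}^\infty\ell_n^2\operatorname{Res}(x_{n+1})^2\le\sum_{n=0}^\infty\|x_{n+1}-x_n\|^2\le D^2.$$

**Proof.** The first inequality holds because $(x_n-x_{n+1})/\ell_n\in Ax_{n+1}+N_C(x_{n+1})$. The projection inequality gives (6) with $w_j=x_{j+1}$ and $g_j=d_j^2$. All $e_j$ vanish, so Lemma 3 gives the second inequality. □

For $L$-Lipschitzian $A$ and a constant step size $\ell<1/L$, this proximal sequence exists by the contraction principle, and its residuals tend to zero. By Theorem 1, Korpelevich's method can fail with the same step size.
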